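\documentclass[onecolumn,pre]{revtex4}

\usepackage{amsmath,amssymb,amsthm}

\newcommand\defn{\textit}
\newcommand\mat{\mathbf}
\renewcommand\vec{\mathbf}
\newcommand\dd{\mathrm{d}}
\newcommand\ee{\mathrm{e}}
\newcommand\E{\mathbb{E}}
\newcommand\Ph{\widehat{\mathbf{P}}}
\newcommand\cost{\operatorname{cost}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\begin{document}

\title{Layered hubs and the spectral edge of the configuration model\\
with diverging maximum degree}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine to leading order the extreme eigenvalues of the modularity matrix of the configuration model on $n$ vertices, for every degree sequence whose maximum degree~$\Delta$ diverges and is at most a fixed power, less than one, of the number of edges. For $\Delta\gg\log n$ they are given by the band-edge and hub formulas predicted by Nadakuditi and Newman. For smaller degrees they can be governed by layered hubs, vertices surrounded by several shells of well-connected neighbors. If the size-biased distribution of degree divided by~$\Delta$ converges to a law whose support reaches~1, we prove that the second adjacency eigenvalue is $(z_r+o(1))\sqrt\Delta$ for $\Delta^r\ll\log n\ll\Delta^{r+1}$, with explicit constants $z_r$ that rise from the band edge to~2. Unless the limit is a point mass there are therefore infinitely many transitions, at degrees of order $(\log n)^{1/r}$. For $\Delta=n^{o(1)}$ the eigenvalue results also hold for uniformly random simple graphs with given degrees.
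\end{abstract}

\maketitle

\section{Introduction}
Many uses of network spectra depend on a few eigenvalues at the ends of the spectrum. The second eigenvalue of the adjacency matrix is a standard measure of expansion, and a large eigenvalue of the modularity matrix is taken as evidence of communities~\cite{Newman06}. To interpret these numbers one must know how large they would be in a network that has the same degrees but is otherwise random.

Two cases are well understood. For random $d$-regular graphs the second eigenvalue is close to $2\sqrt{d-1}$, by Friedman's theorem~\cite{Friedman,Bordenave} and its extensions to growing degree~\cite{BHKY,Sarid}. For Erd\H{o}s--R\'enyi graphs there is a single transition, at mean degree of order $\log n$. Above it the nontrivial extreme eigenvalues stick to the semicircle, and below it they are produced by the vertices of highest degree~\cite{KS,BBK19,BBK20,ADK,TY}.

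The standard random network with unequal degrees is the configuration model~\cite{Bollobas}. Nadakuditi and Newman~\cite{NN} calculated its spectrum for large degrees by nonrigorous methods, working with a variant that has independent edges. They found a band, given by a free multiplicative convolution, together with isolated eigenvalues generated by hubs. In this picture a network without vertices of exceptional degree has no modularity eigenvalues outside the band.

Here we find the extreme eigenvalues of the configuration model itself. We assume that the maximum degree $\Delta$ tends to infinity, however slowly, and that $\Delta\le M^{1-\delta}$, where $M$ is the sum of the degrees and $\delta>0$ is fixed. There are three main results. (1)~To leading order, the extreme eigenvalues of the modularity matrix are those of a collection of $n$ independent random trees of large fixed depth (Theorem~\ref{thm:trees}). (2)~They are given by an explicit variational formula, up to a constant factor in its constraint (Theorem~\ref{thm:hubs}). The optimizers are \defn{layered hubs}, which are unusual in the degrees of their successive shells of neighbors. For $\Delta\gg\log n$ only ordinary hubs survive and the prediction of~\cite{NN} is correct. (3)~If the rescaled size-biased degree distribution converges to a law that is not a point mass, with $\Delta$ at the top of its support, then the second adjacency eigenvalue climbs an infinite staircase, from the band edge to $2\sqrt\Delta$, as $\Delta$ decreases through the scales $(\log n)^{1/r}$ (Theorem~\ref{thm:stairs}). The hub criterion of~\cite{NN}, a degree more than twice the background, turns out to be the first of a sequence of thresholds $\sec^2[\pi/(2r+4)]=2,\frac43,\ldots$

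Several authors have studied spectra with prescribed unequal degrees. Dembo, Lubetzky, and Zhang~\cite{DLZ} proved convergence of the spectral density to the free convolution, which does not control individual eigenvalues. Broder \textit{et al.}~\cite{BFSU} bounded the second eigenvalue of the random walk up to a constant factor when the degrees are comparable. Newman, Zhang, and Nadakuditi~\cite{NZN} gave approximations at finite degree, and Louvaris, Wise, and Yehuda~\cite{LWY} studied the leading nonbacktracking eigenvalue. Sharp results are known for random lifts~\cite{BC}, in which the local structure is deterministic. Closest in spirit to our work, Dogon and Maor~\cite{DM} show that for bounded degrees the support of the limiting random-walk spectrum is set by rare regions of minimum degree, which gives a lower bound on the second eigenvalue. We obtain matching upper and lower bounds when the degrees grow, so that the network can contain rare regions of only limited depth.

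\section{The model}
Let the vertices have degrees $k_1,\ldots,k_n\ge1$, with even sum $M$ and maximum~$\Delta$. Vertex $i$ receives $k_i$ stubs, and the $M$ stubs are paired by a uniformly random perfect matching. The element $A_{ij}$ of the adjacency matrix counts the edges between $i$ and~$j$, a loop counting twice. We consider any sequence of degree sequences with
\begin{equation}
\Delta\to\infty,\qquad \Delta\le M^{1-\delta}\quad\mbox{for some fixed $\delta>0$.}
\label{eq:assume}
\end{equation}
This assumption is in force throughout. It implies $M^\delta\le n\le M$. We write $a\ll b$ for $a/b\to0$, and ``whp'' for ``with probability tending to one.'' Estimates hold for all sufficiently large~$n$. Positive constants $c,C$ may change from line to line and may depend on fixed parameters, but not on~$n$.

The modularity matrix and its rescaled version are
\begin{equation}
\mat{B}=\mat{A}-\vec{k}\vec{k}^T/M,\qquad \mat{H}=\mat{B}/\sqrt\Delta .
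\end{equation}
Eigenvalues are numbered $\lambda_1\ge\ldots\ge\lambda_n$. Put $x_i=k_i/\Delta$, and let
\begin{equation}
q=\sum_i {k_i\over M}\,\delta_{x_i}
\end{equation}
be the law of the rescaled degree at a random stub.

Let $\mat{P}$ be the $M\times M$ permutation matrix of the matching, and let $\mat{S}$ be the $n\times M$ incidence matrix of vertices and stubs. With $\Ph=\mat{P}-\vec{1}\vec{1}^T/M$ we have
\begin{equation}
\mat{B}=\mat{S}\Ph\mat{S}^T,\qquad \|\Ph\|\le1,\qquad \|\mat{S}\|^2=\Delta .
\end{equation}
We need two facts about the matching. The first is the usual switching estimate~\cite{Wormald}.

\begin{lemma}\label{lem:switch}
Let $0\le\gamma_j\le\bar\gamma$, let $I$ be a set of vertices with total degree~$k_I$, and let $Y=\sum_{i\in I}\sum_jA_{ij}\gamma_j$. Condition on the presence of $p\ge0$ prescribed disjoint pairs. Then the mean of $Y$ is within $(4p+2)\bar\gamma$ of $k_I\sum_jk_j\gamma_j/M$, and $Y$ minus its mean is a sum of $k_I$ martingale differences bounded by~$4\bar\gamma$.
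\end{lemma}

\begin{proof}
For $p=0$ the mean is as stated, because each stub has a uniform partner among the other $M-1$. To condition a uniform matching on one more pair, join the two stubs of that pair and join their former partners to each other. This changes $Y$ by at most~$4\bar\gamma$. Apply this to the $p$ prescribed pairs, and then to the pairs found by revealing the partners of the stubs of $I$ one at a time.
\end{proof}

The second is a variant of an estimate of Bordenave~\cite{Bordenave}. Consider a list of $\ell$ unordered pairs of stubs, allowing repetitions and degenerate pairs $\{e,e\}$. Call a pair \defn{isolated} if it is nondegenerate and shares no stub with a different pair of the list.

\begin{lemma}\label{lem:product}
Suppose $\ell\le M^{1/3}$ and the list has $p$ distinct pairs. Of those that occur exactly once, let $p_1$ be isolated and $p_2$ not isolated. Then the product of the corresponding elements of $\Ph$ has mean at most
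\begin{equation}
C\,2^{p_2}M^{-p}\bigl(C\ell/\sqrt M\bigr)^{p_1}
\end{equation}
in absolute value. If every pair is isolated and occurs twice, the mean is $(1+o(1))M^{-p}$.
\end{lemma}

\begin{proof}
Any $j$ disjoint nondegenerate pairs are all present with probability $[(M-1)(M-3)\cdots(M-2j+1)]^{-1}=\E R^{-j}$, where $R$ is a chi-squared variable with $M+1$ degrees of freedom. A pair of multiplicity $m$ contributes $(P_{ee'}-1/M)^m=\alpha P_{ee'}+(-1/M)^m$, with $1-O(m/M)\le\alpha\le1$. Expand these factors for all pairs except the $p_1$ special ones. A term containing $s$ elements of $\mat{P}$ vanishes unless those pairs are disjoint and nondegenerate. In that case its mean is its coefficient times
\[
\E\bigl[R^{-s}(R^{-1}-M^{-1})^{p_1}\bigr]=M^{-s-p_1}\,\E\bigl[(M/R)^{s+p_1}(1-R/M)^{p_1}\bigr].
\]
We have $\E(M/R)^{2(s+p_1)}=1+o(1)$, and $(R-M)/\sqrt M$ has uniformly exponential tails. By the Cauchy--Schwarz inequality the last expectation is at most $2(C\ell/\sqrt M)^{p_1}$ in absolute value. The absolute coefficients, weighted by $M^{-s}$, sum to at most $\prod(M^{-1}+M^{-m})\le C\,2^{p_2}M^{p_1-p}$. The final statement follows from the same expansion.
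\end{proof}

\section{The band edge}
\label{sec:edge}
For any probability measure $q$ on $[0,1]$ define
\begin{equation}
F(\kappa)=\kappa^2\int{q(\dd x)\over\kappa-x}\quad(\kappa>1),\qquad z_0=\inf_{\kappa>1}\sqrt{F(\kappa)} .
\label{eq:z0}
\end{equation}
In our units, $z^2=F(\kappa)$ is the equation of~\cite{NN} for the eigenvalue of a hub of degree $\kappa\Delta$, and $F'(\kappa)=0$ is their condition for that eigenvalue to meet the band. Thus $z_0$ is the extreme eigenvalue they predict, whether it comes from the band or from the largest hub.

The function $F$ is convex, with $F(\kappa)\ge\kappa$ and $F(2)\le4$, so $1\le z_0\le2$. For $z>z_0$ let $\kappa(z)$ be the largest root of $F(\kappa)=z^2$, and set $h(z)=z/\kappa(z)$. Then $h^2=\int q(\dd x)/(\kappa-x)$, so $h$ is continuous and decreasing, and $h(z)<1$ for $z>2$. Moreover
\begin{equation}
{1\over z}\le h(z)<z,\qquad h(z)=\int{q(\dd x)\over z-xh(z)},\qquad \int{x\,q(\dd x)\over[z-xh(z)]^2}\le1 ,
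\label{eq:h}
\end{equation}
the last inequality being a restatement of $F'(\kappa(z))\ge0$. For $0<y<z$ we also have
\begin{equation}
\int{q(\dd x)\over z-xy}=y\,{F(z/y)\over z^2}.
\label{eq:super}
\end{equation}
Hence, if the left side is less than~$y$, then $z>z_0$ and $y\ge h(z)$.

Both $z_0$ and $h(z)$ are continuous under weak convergence of~$q$. Indeed $F$ converges uniformly on compact subsets of $(1,\infty)$, the bound $F(\kappa+\epsilon)\le(1+\epsilon)^2F(\kappa)$ controls the infimum near~1, and $F$ has positive slope at $\kappa(z)$.

\begin{proposition}\label{prop:edge}
For every $\epsilon>0$, whp $\lambda_1(\mat{H})$ and $-\lambda_n(\mat{H})$ exceed $z_0-\epsilon$. If $q$ converges weakly to a law whose support contains~1, the same is true of $\lambda_2(\mat{H})$ and $-\lambda_{n-1}(\mat{H})$.
\end{proposition}

\begin{proof}
Passing to subsequences, we may assume $q\to q_\infty$. Let $i$ be a vertex with $x_i\to1$, and fix~$\ell$. Expand $(\mat{H}^\ell)_{ii}$ as a sum over closed walks, each step being a pair of stubs. Group the walks by the pattern of coincidences among their vertices and stubs. A pattern with $\nu$ vertices other than~$i$, $s$ stubs, and $p\ge\nu$ distinct pairs has at most $M^\nu\Delta^{s-\nu}$ realizations. By Lemma~\ref{lem:product} it contributes to the mean at most
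\[
C(\Delta/M)^{p-\nu}\,\Delta^{s-p-\ell/2}\,M^{-p_1/2}.
\]
Divide each stub equally among the distinct pairs containing it. A pair of multiplicity $m$ then adds $1-m/2$ to $s-p-\ell/2$ if it is isolated, and at most $\frac12-m/2$ otherwise. The contribution is therefore $O[(\Delta/M)^{p-\nu+p_1/2}]$, which vanishes in the limit unless $p=\nu$. In that case the pairs form a tree, so all multiplicities are even, and the contribution still vanishes unless every pair is isolated and occurs twice. The remaining patterns are contour walks of rooted plane trees, and we find
\[
\E(\mat{H}^\ell)_{ii}\to m_\ell=\sum_{\text{trees with $\ell/2$ edges}}\ \prod_{u\ne\text{root}}\int x^{c(u)}q_\infty(\dd x)\le2^\ell ,
\]
where $c(u)$ is the number of children of~$u$. The same calculation for walks of length $2\ell$ that return to $i$ at time $\ell$ shows that the mean square tends to~$m_\ell^2$. So the spectral measure of $\mat{H}$ at $i$ converges in probability to the symmetric, compactly supported law with moments~$m_\ell$.

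Suppose $z$ lies to the right of its support. Decomposing trees at the root gives $\sum_\ell m_\ell z^{-\ell}=\sum_j(y/z)^j$, where the generating function $y$ of a branch obeys $y=z^{-1}\sum_j(y/z)^j\int x^jq_\infty(\dd x)$. The first series converges, so $y<z$, and Eq.~\eqref{eq:super} gives $z\ge z_0(q_\infty)$. The limiting law thus has positive mass beyond each of $\pm(z_0(q_\infty)-\epsilon/2)$, which proves the first claim.

If 1 is in the support of $q_\infty$, then for each $\epsilon'>0$ at least $cM/\Delta\to\infty$ vertices have $x_i>1-\epsilon'$. We may therefore apply the argument to any fixed number of distinct vertices. The sum of their spectral measures is dominated by the eigenvalue counting measure, and the second claim follows.
\end{proof}

\section{The nonbacktracking matrix}
Our upper bounds rest on the following inequality. Its form is that of Lehner's formula for the norm of a free operator~\cite{Lehner}, with the actual edges in place of their means. For independent edges, the route from nonbacktracking walks to such inequalities was developed in~\cite{BBK20,ADK}. We need it for a matching, and with weights that vary from vertex to vertex.

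\begin{proposition}\label{prop:form}
Fix $\eta,\rho\in(0,1)$. Let $\gamma_i\in[\frac13,1/\eta]$ be deterministic numbers with $\sum_i(k_i/M)\,x_i\gamma_i^2\le\rho^2$. Then whp, for all real vectors~$\vec{v}$,
\begin{equation}
|\vec{v}^T\mat{H}\vec{v}|\le\sum_iv_i^2\biggl[{1\over\gamma_i}+{1\over\Delta}\sum_jA_{ij}\gamma_j+{C\over\sqrt\Delta}\biggr].
\label{eq:form}
\end{equation}
\end{proposition}

Put $g_i=\gamma_i/\sqrt\Delta$ and $\bar g=1/(\eta\sqrt\Delta)$, so that $g_i\le\bar g$ and $\sum_ik_i^2g_i^2\le M\rho^2$. Let $N_{ee'}=g_i$ when $e$ and $e'$ are distinct stubs of the same vertex~$i$, and $N_{ee'}=0$ otherwise. We first show that whp $\Ph\mat{N}$ has spectral radius less than one, and then deduce the proposition.

\subsection{Counting walks}
Choose $\ell=O(\log M)$ with $\rho^{2\ell}\le M^{-3}$. Since $\|\mat{N}\|^2\le(\Delta\bar g)^2\le M$, it suffices by Markov's inequality to prove the Frobenius-norm bound
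\begin{equation}
\E\bigl\|(\Ph\mat{N})^{\ell-1}\Ph\bigr\|_F^2\le M^{1+o(1)}\rho^{2\ell}.
\label{eq:frob}
\end{equation}
The squared norm is a sum over two walks of $\ell$ steps with the same first stub and the same last stub. Each step is a pair of stubs and carries an element of~$\Ph$. Between steps a walk changes to a different stub of the same vertex~$i$, and collects a factor~$g_i$.

The distinct pairs are the edges of a connected multigraph. Apart from the initial and final vertices, every vertex has degree at least two. Call the initial and final vertices and those of degree at least three \defn{nodes}. The edges form \defn{chains} between nodes. An interior vertex of a chain has exactly two stubs in use, one for each edge, so a walk that enters a chain traverses all of it. Suppose there are $\nu$ nodes and $b$ chains, and let $\chi=b-\nu+1$. Summing degrees gives $2b\ge3\nu-4$, and hence
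\begin{equation}
\chi\ge(b-1)/3 .
\label{eq:chi}
\end{equation}
Let $t\le2\ell$ be the total number of chain traversals. Call an end of a chain \defn{shared} if its stub is also that of another chain end. If $s$ stubs are in use at nodes, then $s$ is at most $2b$ minus half the number of shared ends. Every pair that is not isolated contains a shared end.

Fix the pattern of coincidences, apply Lemma~\ref{lem:product}, and sum over the identities of the vertices and stubs. The nodes contribute at most $M^\nu\Delta^{s-\nu}\bar g^{\,t-2}$. An interior vertex of a chain traversed $m$ times contributes at most $\sum_ik_i^2g_i^m$, which is bounded by $M\rho^2\bar g^{\,m-2}$ for $m\ge2$ and by $M\Delta\bar g$ for $m=1$. The factors $M$ from interior vertices reduce $M^{-p}$ to~$M^{-b}$, and
\[
M^{\nu-b}\Delta^{s-\nu}\bar g^{\,t-2}\le M(\Delta/M)^\chi\,\Delta^{s-b}\bar g^{\,t}.
\]
We distribute the factors other than $M(\Delta/M)^\chi$ among the chains. A chain with $l$ edges and $m\ge2$ receives at most
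\[
\Delta\bar g^{\,m}\bigl(\rho^2\bar g^{\,m-2}\bigr)^{l-1}\le C\rho^{ml}\zeta^{m-2},\qquad \zeta=\bar g/\rho\to0 .
\]
A chain with $m=1$ receives $\Delta\bar g$ for each edge and $\Delta^{-1/2}$ for each shared end, together with the factors from Lemma~\ref{lem:product}. Each isolated edge thus gives $C\ell\sqrt{\Delta/M}\le\rho$. There are at most two other edges, each giving at most~$2/\eta$, so the chain receives at most $C\rho^l$. Since the products $ml$ sum to~$2\ell$, the pattern contributes at most
\begin{equation}
C^bM\rho^{2\ell}(\Delta/M)^\chi\,\zeta^{\max(t-2b,0)} .
\label{eq:pattern}
\end{equation}

A pattern is specified by the partitions of the $2b$ chain ends into nodes and into stubs, the chain lengths, and two sequences of oriented chains of total length~$t$. There are at most $(2b)^{4b}\ell^b\,2\ell\,(2b)^t$ choices. Also
\[
(2b)^t\zeta^{\max(t-2b,0)}\le(2b)^{2b}\max(1,2b\zeta)^{2\ell}\le(2b)^{2b}\ee^{4b\zeta\ell}.
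\]
Summing \eqref{eq:pattern} over $b,t\le2\ell$ and using \eqref{eq:assume} and~\eqref{eq:chi}, we obtain the bound
\[
M\rho^{2\ell}\sum_{b\ge1}\bigl[C\ell^9\ee^{4\zeta\ell}\bigr]^bM^{-\delta(b-1)/3}.
\]
The bracket is $M^{o(1)}$, which proves~\eqref{eq:frob}.

\subsection{From walks to the modularity matrix}
The next step is a weighted Ihara--Bass identity (compare~\cite{WF,BBK20}). Let $\mat{D}$ be the $n\times n$ diagonal matrix with elements~$g_i$, and let $\mat{G}$ be the $M\times M$ diagonal matrix assigning $g_i$ to each stub of~$i$. Then $\mat{N}=\mat{S}^T\mat{D}\mat{S}-\mat{G}$. For $t\in[-1,1]$ the matrix
\[
\mat{R}_t=(\mat{I}+t\Ph\mat{G})^{-1}\Ph=\Ph-t\Ph\mat{G}\Ph+O(\bar g^2)
\]
is symmetric, and
\[
\det(\mat{I}-t\Ph\mat{N})=\det(\mat{I}+t\Ph\mat{G})\,\det\mat{D}\,\det(\mat{D}^{-1}-t\mat{S}\mat{R}_t\mat{S}^T).
\]
Whp the left side has no zero in $[-1,1]$. The last matrix is positive definite at $t=0$, and so it remains positive definite at $t=\pm1$. Therefore
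\begin{equation}
|\vec{v}^T\mat{B}\vec{v}|\le\sum_i{v_i^2\over g_i}+\sum_is_i(v_i-\bar v)^2+C|\vec{v}|^2,
\label{eq:ihara}
\end{equation}
where $s_i=\sum_jA_{ij}g_j$ and $\bar v=\vec{k}^T\vec{v}/M$.

Write $s_i=\alpha k_i+\xi_i$ with $\alpha=\sum_jk_jg_j/M\ge1/(3\sqrt\Delta)$. Then $\sum_i\xi_i=0$, and
\[
\sum_is_i(v_i-\bar v)^2=\sum_is_iv_i^2-\alpha M\bar v^2-2\bar v\sum_i\xi_iv_i\le\sum_is_iv_i^2+{|\vec{v}|^2\over\alpha M}\sum_i\xi_i^2 .
\]
Lemma~\ref{lem:switch} gives $\E\xi_i^2\le Ck_i/\Delta$, so the coefficient of $|\vec{v}|^2$ has mean $O(\Delta^{-1/2})$ and is whp less than one. Dividing \eqref{eq:ihara} by $\sqrt\Delta$ proves Proposition~\ref{prop:form}.

\section{Extreme eigenvalues of the modularity matrix}
Fix a depth $L$. For each vertex $i$ define a random tree $T_i$ whose root has label $i$ and $k_i$ children. Every other vertex independently receives label $j$ with probability $k_j/M$. It is then said to have degree~$k_j$, and it has $k_j-1$ children unless it is at depth~$L$, where the tree stops. Write $\|T\|$ for the norm of the adjacency matrix of a tree~$T$, and set
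\begin{equation}
\Psi(w)=\sum_i\Pr\bigl(\|T_i\|>w\sqrt\Delta\bigr),\qquad \tau_L=\inf\{w\ge0:\Psi(w)\le\tfrac12\}.
\end{equation}
For given $L$, the number $\tau_L$ depends only on the degree sequence. It is at most~2, because a forest with degrees at most $\Delta$ has norm at most $2\sqrt\Delta$.

\begin{theorem}\label{thm:trees}
There is an absolute constant $C_0$ such that, under assumption~\eqref{eq:assume} and for every fixed $L\ge1$, whp both $\lambda_1(\mat{H})$ and $-\lambda_n(\mat{H})$ lie within $C_0/L$ of~$\tau_L$.
\end{theorem}

From now on $1/\eta\ge100$ and $L\ge32/\eta$ are fixed integers, and $z\in[\frac12,3]$ is a parameter that may depend on~$n$. By passing to subsequences we may assume that we are always in the \defn{sparse case} $\Delta\le(\log M)^2$ or always in the \defn{dense case} $\Delta>(\log M)^2$.

\subsection{A recursion on trees}
On a finite rooted tree define, starting from the leaves,
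\begin{equation}
\sigma_u={1\over\Delta}\sum_{u'\text{ child of }u}y_{u'},\qquad y_u={1\over\max(z-\sigma_u,\eta)},
\label{eq:cavity}
\end{equation}
and let $\sigma(T)$ be the value at the root. We use three elementary facts.
\begin{enumerate}
\item[(T1)] Enlarging a rooted tree cannot decrease $\sigma(T)$.
\item[(T2)] If $\sigma_u<z-\eta$ for all $u$, then $\|T\|<z\sqrt\Delta$. If $\sigma(T)\ge z-t$ with $t\ge\eta$, then $\|T\|\ge(z-t)\sqrt\Delta$.
\item[(T3)] The norm of a finite forest is at most $1+1/L$ times the largest norm of a rooted subtree of depth at most~$L$.
\end{enumerate}
The first is immediate. For the second, as long as the cutoff $\eta$ is inactive, the numbers $z-\sigma_u$ are the pivots in Gaussian elimination of $z\mat{I}-\mat{A}_T/\sqrt\Delta$. If they are all positive the matrix is positive definite, and if the matrix exceeds $t\mat{I}$ they all exceed~$t$. For the third, root each component and delete all edges whose depth lies in one residue class modulo $L+1$. The average of the resulting $L+1$ adjacency matrices is $L/(L+1)$ times the original one.

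Let $\mu_\ell$ be the mean of $y$ at a nonroot vertex of the branching process when $\ell$ further generations are kept. Then $1/z=\mu_0\le\mu_1\le\ldots$ Define
\begin{equation}
p_i(t)=\Pr\bigl(\sigma(T_i)\ge z-t\bigr),\qquad \Phi(t)=\sum_ip_i(t).
\end{equation}

\begin{lemma}\label{lem:tree}
(a) If $z-2\eta>z_0$, then $\mu_\ell\le h(z-2\eta)$ for all~$\ell$, and $p_i(\eta)\le\ee^{-c\Delta}p_i(3\eta)$ for all~$i$.

(b) For $\ell\ge30/\eta$, either $\mu_\ell\ge z-\eta$, or else $z+\eta>z_0$ and $\mu_\ell\ge h(z+\eta)$.

(c) We have $\Phi(t)\le\Psi(w)$ whenever $t\ge\eta$ and $w<z-t$, and $\Psi(z)\le\Delta^{L+2}\Phi(\eta)$.
\end{lemma}

\begin{proof}
(a) Put $w=z-2\eta$ and $h=h(w)$, so that $\mu_0\le h$. Suppose $\mu_\ell\le h$. By Hoeffding's inequality, a vertex one level higher with degree $x\Delta$ has $\sigma\le xh+\eta$ except with probability $\ee^{-c\Delta}$. Thus
\[
\mu_{\ell+1}\le\int{q(\dd x)\over w+\eta-xh}+{\ee^{-c\Delta}\over\eta}\le{w\over w+\eta}\,h+{\ee^{-c\Delta}\over\eta}\le h .
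\]
Now reveal the children of the root one at a time. The conditional mean of $\sigma(T_i)$ starts at or below $h<w$, and moves in steps of at most $1/(\eta\Delta)$. Let $\pi$ be the probability that it reaches~$w$. From that moment its total further change exceeds $\eta/2$ in absolute value with probability at most $\ee^{-c\Delta}$. Hence $p_i(\eta)\le\pi\ee^{-c\Delta}$ and $p_i(3\eta)\ge\pi/2$.

(b) Suppose $\mu_\ell<z-\eta$. Then $\mu_{j+1}-\mu_j\le\eta/10$ for some $j<\ell$. By concentration, $\mu_{j+1}=\int q(\dd x)/(z-x\mu_j)+o(1)$. Since $\eta\mu_j/z\ge\eta/9$, it follows that
\[
\int{q(\dd x)\over z+\eta-x\mu_j}\le{z\over z+\eta}\bigl[\mu_{j+1}+o(1)\bigr]<\mu_j .
\]
Now use the remark after Eq.~\eqref{eq:super}.

(c) The first bound follows from (T2). Also by (T2), if $\|T_i\|>z\sqrt\Delta$ then some vertex has $\sigma_u\ge z-\eta$. There are at most $2\Delta^L$ possible nonroot positions. By (T1), each has this property with probability at most $\sum_j(k_j/M)p_j(\eta)\le\Delta\Phi(\eta)/M$. Add the contribution $p_i(\eta)$ of the root and sum over the $n\le M$ values of~$i$.
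\end{proof}

\subsection{Localization around exceptional vertices}
By the \defn{ball} of a vertex we mean the subgraph of the network induced on the vertices within distance~$L$ of it, rooted at that vertex. Let $X(t)$ be the number of vertices whose ball is a tree with $\sigma\ge z-t$.

\begin{proposition}\label{prop:upper}
If $z\ge z_0+3\eta$, then whp each of $\pm\mat{H}$ has at most $X(\eta)$ eigenvalues greater than $z+\eta$. In the dense case, whp $\|\mat{H}\|\le z_0+4\eta$.
\end{proposition}

\begin{proof}
Let $w=z_0+\eta$ and $\gamma_i=1/[w+\eta-x_ih(w)]$. By Eq.~\eqref{eq:h} these weights satisfy the hypotheses of Proposition~\ref{prop:form} with $\rho=3/(3+\eta)$, and $\sum_jk_j\gamma_j/M\le h(w)$. Define the exceptional set
\[
U=\Bigl\{i:\Delta^{-1}\sum_jA_{ij}\gamma_j>x_ih(w)+\eta\Bigr\}.
\]
Then whp
\begin{equation}
|\vec{v}^T\mat{H}\vec{v}|\le\bigl(z_0+3\eta+o(1)\bigr)|\vec{v}|^2\quad\mbox{for all $\vec{v}$ vanishing on $U$.}
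\label{eq:typical}
\end{equation}
By Lemma~\ref{lem:switch} and Azuma's inequality, any $t$ given vertices all lie in $U$ with probability at most $\ee^{-ct\Delta}$. This remains true after conditioning on at most $(4L+1)t$ pairs. In the dense case $U$ is therefore empty whp, and we are done. In general, the set $W$ of vertices within distance $L$ of $U$ satisfies $|W|\le n\ee^{-c\Delta}$ whp, by Markov's inequality.

We claim that whp the vertices within distance $2L$ of $U$ induce a forest. Breadth-first search from $U$ partitions them into trees of depth at most~$2L$, each rooted in~$U$. If the induced graph has a cycle, loops and double edges included, then so does the multigraph obtained by contracting these trees. Take such a cycle, of length $t\ge1$, together with the paths from the ends of its edges to the roots. The result is a connected subgraph with $p\le(4L+1)t$ edges and $p$ vertices, $t$~of which are in~$U$.

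The expected number of connected subgraphs with $p$ vertices and $p$ edges is at most
\[
n\,4^p\Delta^{p-1}(p\Delta)^2\,{4p\over M}.
\]
Here we choose a root, the shape of a spanning tree, and a stub at the parent end of each tree edge, and sum over its partner. We then choose the last pair, which has conditional probability $1/(M-2p+1)\le4p/M$. There are at most $2^p$ ways to mark $t$ vertices. So the claim fails with probability at most $\sum_{t\ge1}\sum_{p\le(4L+1)t}(C\Delta)^{2p}\ee^{-ct\Delta}\to0$.

Now let $\vec{v}$ be a unit vector. Choose $0\le j<L$ such that the vertices at distance $j$ or $j+1$ from $U$ carry squared norm at most~$2/L$. Write $\vec{v}=\vec{v}'+\vec{v}''$, where $\vec{v}'$ is the restriction to distances at most~$j$. The edges between the two parts lie in the forest on~$W$, and $|\vec{k}^T\vec{v}'|\,|\vec{k}|/M\le\Delta^{3/2}\sqrt{|W|/M}\to0$. Hence
\begin{equation}
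|\vec{v}'^T\mat{H}\vec{v}''|\le2/L+o(1),\qquad \vec{v}'^T\mat{H}\vec{v}'=\vec{v}'^T\mat{A}\vec{v}'/\sqrt\Delta+o(1).
\label{eq:cross}
\end{equation}
Suppose that $\vec{v}$ vanishes on the vertices counted by~$X(\eta)$. The ball of every other vertex of $W$ is a tree with $\sigma<z-\eta$. By (T1)--(T3), the forest induced on those vertices has norm at most $(1+1/L)z\sqrt\Delta$. Applying \eqref{eq:typical} to $\vec{v}''$, we get $|\vec{v}^T\mat{H}\vec{v}|\le z+7/L+o(1)<z+\eta$. The min-max principle completes the proof.
\end{proof}

The same argument describes the eigenvectors. If $\mat{H}\vec{v}=\lambda\vec{v}$, then taking the inner product with $\vec{v}''$ and using \eqref{eq:typical} and \eqref{eq:cross} gives $(|\lambda|-z_0-3\eta)|\vec{v}''|^2\le2/L+o(1)$. Taking $\eta$ small and $L$ large, we conclude that for each $\epsilon>0$ there is whp a set of at most $n\ee^{-c\Delta}$ vertices that carries all but $\epsilon$ of the squared norm of every unit eigenvector with $|\lambda|\ge z_0+\epsilon$.

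\subsection{Finding the trees in the network}
\begin{proposition}\label{prop:lower}
In the sparse case, for $t\ge\eta$ we have $\E X(t)\le2\Phi(t)$. If in addition $\Phi(t)\gg\Delta^{2L+2}$, then whp each of $\pm\mat{H}$ has at least $\Phi(t)/\Delta^{2L+2}$ eigenvalues that are at least $z-t-\eta$.
\end{proposition}

\begin{proof}
Generate $T_i$ by drawing an independent uniform stub for each new vertex. The owner of that stub is the label, and its other stubs produce the children. Call an outcome \defn{proper} if all labels are distinct. A proper outcome with $p$ edges has probability~$M^{-p}$. The matching contains the same $p$ pairs with probability $(1+o(1))M^{-p}$, and given this, there is a further edge among the labels with probability~$o(1)$. These estimates are uniform, because $\Delta^L=M^{o(1)}$. Consequently
\begin{equation}
\E X(t)=(1+o(1))\sum_i\Pr\bigl(\sigma(T_i)\ge z-t,\ T_i\mbox{ proper}\bigr),
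\label{eq:first}
\end{equation}
which proves the first claim. The same comparison applies to two disjoint outcomes, and a ball meets at most $2\Delta^{2L}$ balls. So for every~$t$
\begin{equation}
\E X(t)^2\le(1+o(1))[\E X(t)]^2+2\Delta^{2L}\,\E X(t).
\label{eq:second}
\end{equation}

To remove the restriction to proper outcomes, generate a tree $T_i'$ by redrawing any stub whose owner has already been used. On proper outcomes its law is $1+o(1)$ times that of~$T_i$. We can couple the two trees so that they differ only in the subtrees rooted at vertices where a redraw occurred. There are three or more such vertices with probability at most $(C\Delta^{2L+1}/M)^3\le M^{-2}$. Otherwise at most two children of the root are affected, and $|\sigma(T_i)-\sigma(T_i')|\le2/(\eta\Delta)<\eta$. Thus \eqref{eq:first} gives $\E X(t+\eta)\ge(1-o(1))\Phi(t)$, and by \eqref{eq:second} whp $X(t+\eta)\ge\Phi(t)/2$.

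Among these vertices we can choose at least $\Phi(t)/(4\Delta^{2L+1})$ at mutual distances greater than $2L+1$. Their balls induce a disjoint union of trees. By (T2), each tree has an eigenvalue of either sign with modulus at least $(z-t-\eta)\sqrt\Delta$. Interlacing transfers these bounds to~$\mat{A}$, and passing to $\mat{B}$ loses at most one eigenvalue.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:trees}]
Let $\lambda$ be $\lambda_1(\mat{H})$ or $-\lambda_n(\mat{H})$. We show that whp $|\lambda-\tau_L|\le8\eta$. Taking $1/\eta=\lfloor L/32\rfloor$ then proves the theorem for $L\ge3200$. In particular $0\le\lambda\le3$ whp, so smaller $L$ are covered by enlarging~$C_0$.

First take $z=z_0-\eta$. By Lemma~\ref{lem:tree}(b), $\mu_{L-1}\ge z-\eta$. A root of degree $\Delta$ therefore has $\sigma\ge z-2\eta$ whp, and (T2) gives $\tau_L\ge z_0-3\eta$. Next take $z=z_0+3\eta$. Lemma~\ref{lem:tree}(a,c) gives $\Psi(z)\le\Delta^{L+2}n\ee^{-c\Delta}$, so in the dense case $\tau_L\le z_0+3\eta$. Propositions~\ref{prop:edge} and~\ref{prop:upper} now settle the dense case.

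For the upper bound in the sparse case take $z=\tau_L+7\eta\ge z_0+4\eta$. Lemma~\ref{lem:tree} gives $\Phi(3\eta)\le\frac12$ and hence $\Phi(\eta)\le\ee^{-c\Delta}$. So whp $X(\eta)=0$, and Proposition~\ref{prop:upper} gives $\lambda\le\tau_L+8\eta$.

For the lower bound, Proposition~\ref{prop:edge} suffices if $\tau_L\le z_0+3\eta$. Otherwise take $z=\tau_L-\eta$, so that $\Psi(z)>\frac12$ and $z-2\eta>z_0$. Lemma~\ref{lem:tree} gives $\Phi(3\eta)\ge\frac12\ee^{c\Delta}\Delta^{-L-2}$, and Proposition~\ref{prop:lower} gives $\lambda\ge\tau_L-5\eta$ whp.
\end{proof}

\section{Layered hubs}
We now identify the trees responsible for~$\tau_L$. For an integer $1\le a\le\Delta$ let
\begin{equation}
n(a)=\#\{i:k_i\ge a\},\qquad Q(a)=\sum_{i:k_i\ge a}{k_i\over M}.
\end{equation}
A \defn{layered hub} of depth $r\ge0$ is a list $\vec{a}=(a_0,\ldots,a_r)$ of such integers with $a_1\ge\ldots\ge a_r$. It describes a vertex of degree at least~$a_0$ whose neighbors at distance $j\le r$ all have degree at least~$a_j$, with a typical network beyond. Its cost is
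\begin{equation}
\cost(\vec{a})=\sum_{j=1}^r\Delta^j\log{\ee\over Q(a_j)} .
\end{equation}
Let $\mat{J}_{\vec{a}}(y)$ be the symmetric matrix indexed by $0,\ldots,r$ whose only nonzero elements are $J_{j,j+1}=J_{j+1,j}=\sqrt{a_j/\Delta}$ and $J_{rr}=ya_r/\Delta$. The eigenvalue of the hub is
\begin{equation}
Z(\vec{a})=\inf\bigl\{z>z_0:\lambda_1\bigl(\mat{J}_{\vec{a}}(h(z))\bigr)<z\bigr\}.
\label{eq:Z}
\end{equation}
As $h$ is decreasing, the inequality holds for every $z>Z(\vec{a})$. For depth zero $Z=z_0$, because $h(z)<z$. In all cases $Z\le2$, because for $z>2$ the row sums are at most~2. Finally, let
\begin{equation}
\Lambda(K)=\max\bigl\{Z(\vec{a}):\cost(\vec{a})\le K\log n(a_0)\bigr\}.
\end{equation}

\begin{theorem}\label{thm:hubs}
For every $\epsilon>0$ there is a constant $K$ such that, under assumption~\eqref{eq:assume}, whp both $\lambda_1(\mat{H})$ and $-\lambda_n(\mat{H})$ lie between $\Lambda(1)-\epsilon$ and $\Lambda(K)+\epsilon$. In particular, if also $\Delta\gg\log n$, then $\lambda_1(\mat{B})^2$ and $\lambda_n(\mat{B})^2$ are both asymptotic in probability to
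\begin{equation}
\Delta z_0^2=\min_{k>\Delta}\ {k^2\over M}\sum_i{k_i\over k-k_i}.
\end{equation}
\end{theorem}

The proof depends on the next lemma, which shows that no tree is much cheaper than a layered hub with a comparable eigenvalue.

\begin{lemma}\label{lem:hub}
(a) There is a constant $K=K(\eta,L)$ with the following property. If $s\ge0$, and every layered hub with $a_0=k_i$ and cost at most $Ks$ has $Z(\vec{a})<z-2\eta$, then $p_i(\eta)\le\ee^{-s}$.

(b) If $\vec{a}$ has depth $r\le1/\eta$, $k_i\ge a_0$, and $z_0<w<Z(\vec{a})$, then $\|T_i\|>(w-4\eta)\sqrt\Delta$ with probability at least $\ee^{-\cost(\vec{a})}$.
\end{lemma}

\begin{proof}
(a) Put $w=z-2\eta$. The hub of depth zero has cost zero, so $w>z_0$ and Lemma~\ref{lem:tree}(a) applies. Let $K=LD^2$, where $D$ is a large constant. If $\Delta>Ds$, then $p_i(\eta)\le\ee^{-c\Delta}\le\ee^{-s}$. Otherwise put $t_j=Ds/\Delta^j$, and let $r\ge1$ be the largest $j\le L$ with $t_j\ge1$. For $1\le j\le r$ let $a_j$ be the largest $a\le\Delta$ with $\log[\ee/Q(a)]\le Dt_j$. Together with $a_0=k_i$ this defines a layered hub of cost at most~$Ks$. Hence $w\mat{I}-\mat{J}_{\vec{a}}(h(w))$ is positive definite, which means that the numbers
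\begin{equation}
b_r={a_r\over\Delta}\,h(w),\qquad b_j={a_j/\Delta\over w-b_{j+1}}\quad(0\le j<r)
\label{eq:pivots}
\end{equation}
are all less than~$w$.

Call a vertex of $T_i$ at depth $r$ \defn{bad} if its degree exceeds $a_r$ or $\sigma_u>b_r+\eta$. Call a vertex at depth $j<r$ bad if its degree exceeds $a_j$ or more than $\eta^2\Delta$ of its children are bad. By induction, a vertex at depth $j$ that is not bad has $\sigma_u\le b_j+\eta$. Indeed its bad children contribute at most~$\eta$, and each of its other children has $y\le1/(w-b_{j+1})$. If the root is not bad, then $\sigma(T_i)<w+\eta=z-\eta$.

Let $\beta_j$ be the probability that a vertex at depth $j$ is bad. By the maximality of~$a_j$, Hoeffding's inequality, and a union bound over sets of children,
\[
\beta_r\le\ee^{1-Dt_r}+\ee^{-c\Delta}\,\mathbf{1}_{r<L},\qquad \beta_j\le\ee^{1-Dt_j}+2^\Delta\beta_{j+1}^{\,\eta^2\Delta},
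\]
with $c=c(\eta)\le1$. Define $u_r=\frac12\max(D,ct_r)$ and $u_j=\frac14\eta^2\Delta u_{j+1}$. Then $D\le2u_j\le Dt_j$ for all~$j$. If $r<L$ then $t_r<\Delta$, and so $2u_r\le c\Delta$. For large $D$, downward induction gives $\beta_j\le(\ee+1)\ee^{-2u_j}\le\ee^{-u_j}$. Finally $u_0\ge\frac12c(\eta^2/4)^LDs\ge s$ when $D$ is large enough.

(b) Here $r\ge1$, since $Z(\vec{a})>z_0$. Run the recursion \eqref{eq:cavity} with $z=w-\eta$. Lemma~\ref{lem:tree}(b) and $h(w)<w$ give $\mu_{L-r-1}\ge h(w)-2\eta$. With probability at least $\prod_{j=1}^rQ(a_j)^{\Delta^j}$, every vertex at each depth $1\le j\le r$ has degree at least~$a_j$. Given these degrees, the vertices at depth $r$ independently satisfy $\sigma_u\ge a_rh(w)/\Delta-3\eta$, each with probability at least~$1/\ee$. All these events hold together with probability at least $\ee^{-\cost(\vec{a})}$.

Suppose that they hold and that $\|T_i\|\le(z-3\eta)\sqrt\Delta$. Then $z\mat{I}-\mat{A}_{T_i}/\sqrt\Delta$ is at least $3\eta\mat{I}$, and the cutoff is inactive. Eliminating the vertices deeper than $r$ leaves a Schur complement that is also at least $3\eta\mat{I}$, with diagonal elements $z-\sigma_u$ at depth~$r$. Choose a subtree in which the root has $a_0$ children and the vertices at depth $1\le j<r$ have $a_j-1$. Testing on vectors that are constant on each of its levels gives $\lambda_1(\mat{J}_{\vec{a}}(h(w)))\le z+o(1)$. (If the subtree stops early because $a_j=1$, then all later entries of $\vec{a}$ equal~1, and the omitted matrix elements are~$o(1)$.) This contradicts $w<Z(\vec{a})$.
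\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:hubs}]
By Theorem~\ref{thm:trees}, it suffices to show $\Lambda(1)-7\eta\le\tau_L\le\Lambda(4K)+3\eta$, with $K$ as in the lemma.

For the upper bound take $z=\Lambda(4K)+3\eta$ and $s=4\log n(k_i)$. Lemmas~\ref{lem:hub}(a) and~\ref{lem:tree}(a) give
\[
p_i(\eta)\le\min\bigl(n(k_i)^{-4},\ee^{-c\Delta}\bigr)\le\ee^{-c\Delta/2}\,n(k_i)^{-2}.
\]
The vertex with the $j$th largest degree has $n(k_i)\ge j$, so $\Phi(\eta)\le2\ee^{-c\Delta/2}$. Then $\Psi(z)\to0$ by Lemma~\ref{lem:tree}(c).

For the lower bound let $\vec{a}$ attain $\Lambda(1)$. We first reduce its depth. Averaging as in (T3) shows that $(1-\eta)\lambda_1(\mat{J}_{\vec{a}}(y))$ is at most the largest eigenvalue of some principal block on at most $1/\eta$ consecutive indices. Since $a_1\ge a_2\ge\ldots$, each such block is bounded elementwise by a principal block of $\mat{J}_{\vec{a}'}(y)$, for an initial segment $\vec{a}'$ of $\vec{a}$ with depth at most~$1/\eta$. So one of these segments has $Z(\vec{a}')\ge\Lambda(1)-3\eta$. If $Z(\vec{a}')=z_0$, we use the bound $\tau_L\ge z_0-3\eta$ proved above. Otherwise Lemma~\ref{lem:hub}(b) gives $\Psi(w-4\eta)\ge n(a_0)\ee^{-\cost(\vec{a}')}\ge1$ for $z_0<w<Z(\vec{a}')$, and so $\tau_L\ge Z(\vec{a}')-4\eta$.

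Finally, a hub of positive depth costs at least~$\Delta$. If $\Delta\gg\log n$, then $\Lambda(K)=z_0$ for every fixed~$K$ and large~$n$.
\end{proof}

\section{Spectrum of the adjacency matrix}
\subsection{The staircase}
For any law $q$ on $[0,1]$, let $z_r$ be the value of \eqref{eq:Z} for depth $r$ and all $a_j/\Delta$ equal to~1. The matrix, which we call $\mat{J}_r(y)$, is then the adjacency matrix of a path on $r+1$ vertices with $y$ added to the last diagonal element. The notation agrees with Eq.~\eqref{eq:z0} for $r=0$. Each $z_r$ is continuous in~$q$, by the continuity of $z_0$ and~$h$.

Since $\mat{J}_r$ is a proper principal submatrix of the irreducible nonnegative matrix~$\mat{J}_{r+1}$, we have $z_r\le z_{r+1}$, with strict inequality once $z_r>z_0$. Also $z_r\ge2\cos[\pi/(r+2)]\to2$. If $q\ne\delta_1$ then $F(2)<4$ and $z_0<2$, so there is an integer $r_*\ge1$ with
\begin{equation}
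z_0=\ldots=z_{r_*-1}<z_{r_*}<z_{r_*+1}<\ldots<2 .
\label{eq:rstar}
\end{equation}
For $r\ge r_*$ the leading eigenvector has elements $\sin(j+1)\theta$, where
\begin{equation}
z_r=2\cos\theta,\qquad h(2\cos\theta)={\sin(r+2)\theta\over\sin(r+1)\theta},\qquad 0<\theta<{\pi\over r+2}.
\label{eq:trig}
\end{equation}

\begin{theorem}\label{thm:stairs}
Assume~\eqref{eq:assume}, and suppose that $q$ converges weakly to a law $q_\infty$ whose support contains~1. Compute the numbers $z_r$ from~$q_\infty$. Let $\lambda$ be any one of $\lambda_2(\mat{A})$, $-\lambda_n(\mat{A})$, $\lambda_1(\mat{B})$, and $-\lambda_n(\mat{B})$. Fix $r\ge0$ and $\epsilon>0$.

(a) If $\log n\ll\Delta^{r+1}$, then whp $\lambda\le(z_r+\epsilon)\sqrt\Delta$. If $\log n\gg\Delta^r$, then whp $\lambda\ge(z_r-\epsilon)\sqrt\Delta$. If $\log n\gg\Delta^j$ for every~$j$, then $\lambda/\sqrt\Delta\to2$ in probability.

(b) Suppose $r\ge1$ and $\log n\gg\Delta^r$, and fix $w$ with $z_{r-1}<w<z_r$. There are constants $c,C>0$ such that whp the number of eigenvalues of $\mat{A}$, or of~$\mat{B}$, above $w\sqrt\Delta$ lies between $n\ee^{-C\Delta^r}$ and $n\ee^{-c\Delta^r}$. The same holds below $-w\sqrt\Delta$.
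\end{theorem}

\begin{proof}
A hub of cost less than $\Delta^{j+1}$ has depth at most~$j$. Comparing matrix elements, its eigenvalue is at most $z_j+o(1)$.

We begin with (b), which falls in the sparse case. The counts for $\mat{A}$ and $\mat{B}$ differ by at most one. Take $\eta$ small and $z=w-\eta$. Lemma~\ref{lem:hub}(a) with $s=\Delta^r/(2K)$ gives $\Phi(\eta)\le n\ee^{-s}$. The upper bound follows from Propositions~\ref{prop:upper} and~\ref{prop:lower} and Markov's inequality.

For the lower bound take depth $r$ and all $a_j=\lceil(1-\eta)\Delta\rceil$. Then $Q(a_j)$ is bounded away from zero, so $\cost(\vec{a})\le C\Delta^r$ and $n(a_0)\ge Q(a_0)M/\Delta\ge cn/\Delta$. Elementwise $\mat{J}_{\vec{a}}\ge(1-\eta)\mat{J}_r$, so $Z(\vec{a})\ge(1-\eta)z_r-o(1)>w+7\eta$ for small~$\eta$. With $z=w+3\eta$, Lemmas~\ref{lem:hub}(b) and~\ref{lem:tree}(c) give
\[
\Phi(\eta)\ge\Delta^{-L-2}\Psi(z)\ge n\ee^{-C\Delta^r}=n^{1-o(1)} .
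\]
Proposition~\ref{prop:lower} with $t=\eta$ completes the proof of~(b).

For (a), interlacing gives $\lambda_2(\mat{B})\le\lambda_2(\mat{A})\le\lambda_1(\mat{B})$ and $\lambda_n(\mat{B})\le\lambda_n(\mat{A})\le\lambda_{n-1}(\mat{B})$. The upper bound follows from Theorem~\ref{thm:hubs} and the first sentence of this proof. The lower bound follows from Proposition~\ref{prop:edge} if $z_r=z_0$. Otherwise $z_{r-1}<z_r$, and it follows from~(b). The last statement holds because $z_r\to2$ and $\Lambda\le2$.
\end{proof}

In the setting of the theorem, with $q_\infty\ne\delta_1$, the band edge therefore gives the second eigenvalue when $\Delta\gg(\log n)^{1/r_*}$ and fails to do so when $\Delta\ll(\log n)^{1/r_*}$. Part~(b) shows that the spectrum has a tail beyond the band whose order of decay changes at each~$z_r$.

\subsection{Example solutions}
The running example of~\cite{NN} has degrees in the ratio $1:2$ with frequencies $\frac14$ and~$\frac34$, so that $q_\infty=\frac17\delta_{1/2}+\frac67\delta_1$. Minimizing $F$ gives $\kappa\simeq1.934$, $z_0\simeq1.951$, and $h(z_0+)\simeq1.009$. Following Eq.~\eqref{eq:pivots}, we iterate $y\mapsto1/(z_0-y)$ from this value and obtain approximately $1.06$, $1.12$, $1.21$, $1.35$, $1.67$, $3.5$. The sixth iterate is the first to exceed~$z_0$, so $r_*=6$. The second eigenvalue leaves the band at degrees of order $(\log n)^{1/6}$.

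As a second example, give about $n/\Delta$ vertices degree~$\Delta$ and the rest degree~$d$, with $d/\Delta\to x\in(0,1)$. Then $q\to\delta_x$, and the band is a semicircle with edge $2\sqrt d$. If $\Delta^r\log\Delta\ll\log n\ll\Delta^{r+1}$, Theorem~\ref{thm:hubs} shows that $\lambda_1(\mat{H})$ tends to the value of $z_r$ for~$\delta_x$. For $x<\frac12$ we already have $z_0>2\sqrt x$. For $x\ge\frac12$ we have $z_0=2\sqrt x$ and $h(z_0+)=1/\sqrt x$, so $z_r>z_0$ exactly when $\lambda_1(\mat{J}_r(1/\sqrt x))-2\sqrt x$ is positive. This quantity is strictly decreasing in~$x$, and the eigenvector used in Eq.~\eqref{eq:trig} shows that it vanishes at $\sqrt x=\cos[\pi/(2r+4)]$. Thus the leading modularity eigenvalue separates from the semicircle if and only if
\begin{equation}
\lim{\Delta\over d}>\sec^2{\pi\over2r+4}.
\end{equation}
For $r=0$ this is the factor of two found in~\cite{NN}. For $r=1$ it is~$\frac43$, for $r=2$ it is $4-2\sqrt2$, and it tends to one as $r$ grows.

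\subsection{Simple graphs}
Loops and multiple edges play no part in these transitions. The following coupling uses switchings in the manner of McKay and Wormald~\cite{MW}.

\begin{proposition}
If $\Delta=n^{o(1)}$, the configuration model can be coupled to a uniformly random simple graph with the same degrees so that whp their adjacency matrices differ by at most~8 in norm. Hence, in this range, Theorems~\ref{thm:trees}--\ref{thm:stairs} also hold for the simple graph.
\end{proposition}

\begin{proof}
Let $\mathcal{D}$ be the set of pairs that form loops or belong to multiple edges. Its mean size is $O(\Delta^2)$. A vertex that meets three such pairs lies in a connected subgraph with at most three vertices and one more edge than vertices. The expected number of these subgraphs is $O(\Delta^C/M)$. So whp $|\mathcal{D}|\le\Delta^3$ and each vertex meets at most two pairs of~$\mathcal{D}$. Condition on such a set~$\mathcal{D}$, and orient its pairs.

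For each $(e,e')\in\mathcal{D}$ choose an independent uniform stub~$f$, with partner~$f'$. Replace $\{e,e'\}$ and $\{f,f'\}$ by $\{e,f\}$ and $\{e',f'\}$. With probability $1-o(1)$ the chosen edges are at distance at least three from each other and from the vertices of~$\mathcal{D}$. For such a \defn{good} choice the result is simple. At most four stubs of any vertex have changed partners, which gives the bound on the norm. Given~$\mathcal{D}$, the result determines both the original matching and the choice. Conditional on a good choice, it is therefore uniform on some set $\Omega$ of simple matchings.

It remains to show that $\Omega$ contains almost all simple matchings. A simple matching belongs to $\Omega$ if the radius-four neighborhoods of the vertices of $\mathcal{D}$ are disjoint trees with no edges between them, since the operation can then be reversed. In a uniform simple matching, a given pair has conditional probability at most $2/M$ given any bounded number of other pairs. Indeed, it can be switched with any of $M-O(\Delta^2)$ oriented edges while preserving simplicity and the other pairs, and this map is injective. The neighborhood condition can fail only if a path of bounded length from a vertex of $\mathcal{D}$ reaches another such vertex or closes a cycle. By a union bound this has probability $O(\Delta^C/M)\to0$.

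Every simple graph arises from the same number of matchings, so we have the required coupling. The theorems transfer by Weyl's inequality.
\end{proof}

\section{Conclusions}
We have found, to leading order, the extreme eigenvalues of the modularity matrix of the configuration model for all degree sequences satisfying~\eqref{eq:assume}. When the maximum degree is much larger than $\log n$, the band and ordinary hubs account for them. At smaller degrees the network is large enough to contain layered hubs, and these can produce eigenvalues outside the band even when no single degree is exceptional. Under the hypotheses of Theorem~\ref{thm:stairs}, a shell at distance $r$ costs of order~$\Delta^r$ while the network can afford~$\log n$, and this balance gives the staircase.

Several questions remain. Our errors vanish only as $\Delta\to\infty$, so we do not obtain exact values at bounded degree. In the windows where $\log n$ is of order~$\Delta^r$, the eigenvalue is determined by Theorem~\ref{thm:trees}, but we have not reduced it to a closed form. We have also not studied its fluctuations, or whether each extreme eigenvector concentrates on a single layered hub.

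\end{document}
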